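# Cubic Convergence of the Grassmann–Rayleigh Quotient Iteration from Most Nearby Subspaces, Uniformly in the Internal Gaps, for $p\le n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Rayleigh quotient iteration (GRQI) converges locally to any $p$-dimensional invariant subspace of a symmetric $n\times n$ matrix whose eigenvalues are separated from the rest of the spectrum. The radius of convergence can, however, tend to zero as two eigenvalues inside the subspace approach each other. We ask what fraction of a ball around the subspace is actually lost. For $n\ge 2p$, we prove that the GRQI converges cubically from all but a fraction $Cr^\alpha$ of the ball of radius $r$. The positive constants $C$ and $\alpha$ depend only on $n$ and on the ratio of the spread of the spectrum to the external gap. For $p\ge2$, the lost fraction can be of order $r^3$. For $n<2p$, we obtain a similar result for any fixed number of steps, provided no eigenvalue has multiplicity above $n-p$.

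**Key words.** Rayleigh quotient iteration, invariant subspace, Grassmann manifold, clustered eigenvalues, basin of attraction

**AMS subject classification.** 65F15

## 1. Introduction

The Rayleigh quotient iteration refines an approximate eigenvector of a real symmetric $n\times n$ matrix $A$ at a cubic rate [9]. When several wanted eigenvalues are close together, the individual eigenvectors are ill-conditioned, and one computes their span instead. The following block version was proposed for this purpose by Absil, Mahony, Sepulchre, and Van Dooren [1] and by Smit [12].

**ALGORITHM 1.1 (GRQI).** *Given a $p$-dimensional subspace $\mathcal Y_0$ of $\mathbb R^n$, do the following for $k=0,1,2,\dots$:*

1. *Take a basis $Y\in\mathbb R^{n\times p}$ of $\mathcal Y_k$ and solve*
$$AZ-Z(Y^TY)^{-1}Y^TAY=Y.\tag{1.1}$$
2. *Let $\mathcal Y_{k+1}$ be the column space of $Z$.*

An invariant subspace $\mathcal V$ has an *external gap*, the distance between the spectra of $A|_{\mathcal V}$ and $A|_{\mathcal V_\perp}$. It also has *internal gaps*, between consecutive eigenvalues of $A|_{\mathcal V}$. Only the external gap affects the conditioning of $\mathcal V$, and when it is positive the GRQI converges cubically in some neighborhood of $\mathcal V$ [1, Theorem 5.1]. The size of that neighborhood depends on the internal gaps too. In [1, Example 5.5], two eigenvalues of $A|_{\mathcal V}$ are close, and a single step carries a good approximation of $\mathcal V$ far away. Thus the guarantee is weakest for clustered eigenvalues, which are the reason for using the method. Modified iterations with better basins of attraction were studied in [2].

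In this paper we leave the algorithm unchanged and ask how likely such an event is. *What fraction of a ball around $\mathcal V$ lies outside the basin of attraction, when the internal gaps are allowed to be as unfavorable as possible?*

Let $\kappa$ bound the ratio of $\lambda_{\max}(A)-\lambda_{\min}(A)$ to the external gap, and measure errors by the tangent of the largest canonical angle. Our main result, Theorem 5.1, assumes $n\ge2p$. It implies that, from all but a fraction $Cr^\alpha$ of the ball of radius $r$, the error after $k$ steps is at most $r^{3^k/2}$ for every $k$. The constants depend on $n$ and $\kappa$ only. Consequently, one random perturbation of a sufficiently accurate initial subspace removes the danger with high probability. All statements concern exact arithmetic.

Taking $r$ small does not avoid the difficulty. On its way to zero, the squared error passes the scale of every small nonzero internal gap, and at those scales the iteration has poles. This may happen after arbitrarily many steps, when the distribution of the iterate is far from uniform. We use two properties of the GRQI. First, it commutes with sign changes of the eigenvectors, and this prevents any fixed number of steps from concentrating the iterates near the poles. Second, between the dangerous scales, it increases densities by at most a constant factor per step, when they are taken relative to a suitable measure.

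The paper is organized as follows. Section 2 writes the GRQI in local coordinates. Section 3 treats steps taken away from the scales of the gaps, and section 4 treats a fixed number of arbitrary steps. The two are combined in section 5. Section 6 gives a lower bound on the probability of failure. Related results are compared in section 7, and section 8 concludes.

## 2. The GRQI in Local Coordinates

### 2.1. Setting

Let $1\le p<n$ and $m=n-p$. The GRQI is unaffected by shifting and scaling $A$, and it commutes with orthogonal changes of basis. We may therefore assume that $\mathcal V$ is spanned by the first $p$ coordinate vectors and that
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)=\operatorname{diag}(D,\Lambda),\qquad \|A\|\le\kappa,\qquad |\lambda_i-\lambda_j|\ge1\quad(i\le p<j).$$
Here $D$ is $p\times p$ and $\|\cdot\|$ is the spectral norm. With $\lambda_1\le\dots\le\lambda_p$, the internal gaps are the $p-1$ numbers $\lambda_{i+1}-\lambda_i$. They may be zero.

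We assume throughout that *no eigenvalue has multiplicity greater than $m$*. This is automatic if $n\ge2p$. If it fails, every $p$-dimensional subspace contains an eigenvector, and (1.1) is always singular.

The letters $C$ and $c$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend only on $n$ and $\kappa$ unless we say otherwise.

A matrix $K\in\mathbb R^{m\times p}$ represents the column space of $Y=\binom{I}{K}$, and $\|K\|$ is the tangent of its largest canonical angle with $\mathcal V$ [1, Theorem 3.1]. Put $\mathcal B_r=\{K:\|K\|\le r\}$. The word "uniform" and the symbol $|U|$ refer to Lebesgue measure. On $\mathcal B_1$ this measure is within constant factors of the invariant measure of the Grassmann manifold, so either can be used in the theorems.

Define
$$H(\lambda)=Y^T(A-\lambda I)Y=D-\lambda I+K^T(\Lambda-\lambda I)K .$$
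After right multiplication of $Z$ by $-(Y^TY)^{-1}$, the rows of $Y$ and $Z$ in (1.1) are related by
$$z_i=y_iH(\lambda_i)^{-1}.\tag{2.1}$$
Let $Z_1$ consist of the first $p$ rows and $Z_2$ of the others. One GRQI step is
$$K\mapsto K_+=\Phi(K)=Z_2Z_1^{-1}.$$
We say that $\Phi$ is *defined* at $K$ if $Z_1$ and all $H(\lambda_i)$ are invertible. It is a rational map whose degree is bounded in terms of $n$. We write $\operatorname{Jac}(K)$ for its Jacobian determinant and $K_{(k)}$ for the iterates.

For $t\in\mathbb R^n$, let
$$t\cdot K=\operatorname{diag}(t_{p+1},\dots,t_n)\,K\operatorname{diag}(t_1,\dots,t_p).$$
Diagonal sign matrices commute with $A$, whence
$$\Phi(\tau\cdot K)=\tau\cdot\Phi(K)\qquad\text{for }\tau\in\{\pm1\}^n.\tag{2.2}$$

### 2.2. Rational Functions and Densities

We use the Remez inequality of Brudnyi and Ganzburg [4] in the following form. If $P\ne0$ is a real polynomial of degree at most $d$ and $\mathcal C\subset\mathbb R^q$ is a convex body, then
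$$\bigl|\{x\in\mathcal C:|P(x)|\le\eta\sup\nolimits_{\mathcal C}|P|\}\bigr|\le4q\,\eta^{1/d}\,|\mathcal C|.\tag{2.3}$$

**LEMMA 2.1.** *Let $P$ and $Q\neq0$ have degree at most $d$. Suppose that $|P/Q|\le C'$ on a subset of $\mathcal C$ of measure at least $c'>0$. Then*
$$|\{x\in\mathcal C:|P/Q|>M\}|\le C''M^{-1/d}\qquad\text{for all }M>0,$$
*where $C''$ depends only on $q,d,|\mathcal C|,c',C'$.*

*Proof.* On the given subset, $|P|\le C'\sup_{\mathcal C}|Q|$. By (2.3), $\sup_{\mathcal C}|P|\le C_1\sup_{\mathcal C}|Q|$, with $C_1$ depending only on the listed quantities. Where $|P/Q|>M$ we thus have $|Q|\le C_1M^{-1}\sup_{\mathcal C}|Q|$. Apply (2.3) to $Q$. ∎

A *density* is a nonnegative integrable function $f$ on $\mathbb R^{m\times p}$, and the *mass* of a set is the integral of $f$ over it. If $f$ is carried by the set where $\Phi$ is defined and $\operatorname{Jac}\ne0$, its image under $\Phi$ has density
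$$f_+(K')=\sum_{\Phi(K)=K'}\frac{f(K)}{|\operatorname{Jac}(K)|}.\tag{2.4}$$
By Bézout's theorem, the sum has at most $C$ terms.

## 3. Steps Taken Away from the Scales of the Gaps

For $\mathcal I\subset\{1,\dots,p\}$, let $K_{\mathcal I}$ be the submatrix of $K$ with columns in $\mathcal I$. Since $\Lambda-\lambda_iI$ may be indefinite, we need the measure of nondegeneracy
$$\pi(K)=\min_{i\le p,\ \#\mathcal I\le m}\frac{|\det K_{\mathcal I}^T(\Lambda-\lambda_iI)K_{\mathcal I}|}{\det K_{\mathcal I}^TK_{\mathcal I}}.\tag{3.1}$$
The empty set contributes $1$, and $0/0$ counts as $0$. Thus $0\le\pi\le1$, and $\pi$ is invariant under scaling of $K$.

Let $0<\gamma\le1$ and $\delta\ge0$. A *$(\gamma,\delta)$-clustering* is a partition of $\{1,\dots,p\}$ into sets $\mathcal I_a$ of sizes $p_a\le m$ such that eigenvalues in the same set differ by at most $\delta$, and eigenvalues in different sets differ by at least $\gamma$. Write $K_a=K_{\mathcal I_a}$, let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, and put
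$$w(K)=\prod_a\prod_{j=1}^{p_a}\sigma_j(K_a),\qquad v(K)=\prod_a\prod_{j=1}^{p_a}\sigma_j(K_a)^{m+p_a+1-2j}.$$
On $\mathcal B_1$ we have $w^n\le v\le w\le\|K\|$. Let $\wedge^jX$ be the matrix of $j\times j$ minors of $X$. It is multiplicative in $X$ and has norm $\sigma_1(X)\cdots\sigma_j(X)$, so
$$v(K)=\prod_a\Bigl(\|\wedge^{p_a}K_a\|^{m-p_a+1}\prod_{j<p_a}\|\wedge^jK_a\|^2\Bigr).\tag{3.2}$$

The purpose of this section is to prove the following estimate. Its last inequality is the statement about densities announced in the introduction; the measure is $dK/v(K)$.

**PROPOSITION 3.1.** *There are constants $c_0>0$ and $\beta\ge1$ with the following property. Take a $(\gamma,\delta)$-clustering and a matrix $K$ such that $\pi=\pi(K)>0$ and*
$$\|K\|^2\le c_0\gamma\pi^{mp},\qquad\delta\le c_0\bigl(\gamma\pi w(K)\bigr)^\beta.\tag{3.3}$$
*Then $\Phi$ is defined at $K$, and*
$$\|K_+\|\le C\|K\|^3,\qquad w(K_+)\ge c\,\pi^pw(K)^3,\qquad|\operatorname{Jac}(K)|\ge c\,\frac{v(K_+)}{v(K)}.\tag{3.4}$$

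We begin with an exact factorization of the step when $\delta=0$.

**LEMMA 3.2.** *Let $\delta=0$, and let $\mu_a$ be the eigenvalue belonging to $\mathcal I_a$. There are $m\times m$ matrix functions $L_a(K)$ and $B_a(K)=B_a(K)^T$, holomorphic and bounded by $C$ on the complex ball $\|K\|^2<c\gamma$, with these properties:*

(i) *$B_a(0)=\Lambda-\mu_aI$ and $L_a(0)=-B_a(0)^{-1}$.*

(ii) *$L_a$ and $B_a$ are unchanged when any block $K_{a'}$ is multiplied on the right by an orthogonal matrix.*

(iii) *If all $E_a=K_a^TB_aK_a$ are invertible, then $\Phi$ is defined at $K$ and $\Phi(K)_a=L_aK_aE_a$.*

*Proof.* Let $\bar a$ denote the complement of $\mathcal I_a$, and let $\Delta_a$ be the corresponding diagonal block of $D-\mu_aI$. Then $\|\Delta_a^{-1}\|\le1/\gamma$. Set
$$B_a=\bigl((\Lambda-\mu_aI)^{-1}+K_{\bar a}\Delta_a^{-1}K_{\bar a}^T\bigr)^{-1},\qquad\Theta_a=\bigl(I,\ -K_a^TB_aK_{\bar a}\Delta_a^{-1}\bigr),$$
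with the columns of $\Theta_a$ ordered as $(a,\bar a)$. We have $\Theta_aK^T=K_a^TB_a(\Lambda-\mu_aI)^{-1}$, and therefore $\Theta_aH(\mu_a)=(E_a,0)$. The $(\bar a,\bar a)$ block of $H(\mu_a)$ has an inverse of norm at most $2/\gamma$. Hence
$$|\det H(\mu_a)|\ge(\gamma/2)^p|\det E_a|.\tag{3.5}$$
By (2.1), block row $a$ of $Z_1$ is $E_a^{-1}\Theta_a$. Thus
$$Z_1^{-1}=(I-\Omega)^{-1}\operatorname{diag}(E_a),$$
where $\Omega_{aa}=0$ and $\Omega_{aa'}=K_a^TB_aK_{a'}/(\mu_{a'}-\mu_a)$ for $a'\ne a$. Block column $a$ of $\Omega$ has the form $\Omega_a'K_a$, with $\|\Omega_a'\|\le C\|K\|/\gamma$.

For $i>p$, the matrix $H(\lambda_i)$ has a bounded inverse, so $\|Z_2\|\le C\|K\|$. Moreover, (2.1) can be written as
$$z_i(D-\lambda_iI)=\bigl(e_{i-p}^T-z_iK^T(\Lambda-\lambda_iI)\bigr)K .$$
Block column $a$ of $Z_2$ is therefore $G_aK_a$, where row $i-p$ of $G_a$ is the parenthesis on the right divided by $\mu_a-\lambda_i$. Since $(I-\Omega)^{-1}=I+(I-\Omega)^{-1}\Omega$, property (iii) holds with
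$$L_a=G_a+Z_2(I-\Omega)^{-1}\Omega_a'.$$
The bounds and property (i) follow from these formulas. For (ii), replace $K$ by $KQ$ with $Q$ orthogonal and block diagonal. Then $B_a$ and $G_a$ do not change, while $Z_2,\Omega,\Omega'_a$ become $Z_2Q,\ Q^T\Omega Q,\ Q^T\Omega'_a$. ∎

*Proof of Proposition 3.1.* Suppose first that $\delta=0$, and put $\epsilon=\|K\|^2/\gamma$. By Cauchy's estimates, the second derivatives of $L_a$ and $B_a$ are $O(1/\gamma)$ on half the ball of Lemma 3.2. By (ii), both functions are even in each column of $K$. It follows that they differ from their values at $0$ by $O(\epsilon)$, and that their derivatives with respect to a column of norm $s$ are $O(s/\gamma)$. In particular, $L_a^{-1}$ is bounded. The first inequality of (3.4) is now clear.

The numerators in (3.1) include the diagonal entries of $\wedge^j(K_a^TB_a(0)K_a)$, in absolute value. Hence, for $c_0$ small,
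$$\|\wedge^jE_a\|\ge(c\pi-C\epsilon)\|\wedge^jK_a\|^2\ge c\pi\|\wedge^jK_a\|^2.\tag{3.6}$$
The case $j=p_a$ gives the second inequality of (3.4). Define $v(E)$ by (3.2) with $E_a$ in place of $K_a$. Then
$$v(E)\ge c\,\pi^{mp}v(K)^2,\qquad v(K_+)\le C\,v(K)\,v(E).\tag{3.7}$$
It remains to show that $|\operatorname{Jac}(K)|\ge c\,v(E)$.

Consider first the map $X\mapsto XX^TB_aX$ at $X=K_a$, with $B_a$ held constant. After an orthogonal change of columns, $E_a$ is diagonal, with entries $\eta_i$. Each variation has a unique decomposition $K_aF+X'$ with $K_a^TB_aX'=0$, and the derivative sends it to
$$K_a(FE_a+F^TE_a+E_aF)+X'E_a.$$
The entry $F_{ii}$ is multiplied by $3\eta_i$. The pair $(F_{ij},F_{ji})$ is transformed by a matrix of determinant $\eta_i^2+\eta_i\eta_j+\eta_j^2\ge\frac34\max(\eta_i^2,\eta_j^2)$. The Jacobian $J_a$ of this map therefore satisfies
$$|J_a|=3^{p_a}|\det E_a|^{m-p_a+1}\prod_{i<j}(\eta_i^2+\eta_i\eta_j+\eta_j^2),\qquad\prod_a|J_a|\ge c\,v(E).$$

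We now account for the variation of $L_a$ and $B_a$. By (ii), we may assume that $K_a=U_a\Sigma_a$, with $U_a$ orthogonal and $\Sigma_a$ the $m\times p_a$ diagonal matrix of singular values. Write the variation of $K_a$ as $U_a\xi_a$. Dropping the index $a$ and putting $B'=U^TBU$, we find
$$U^TL^{-1}\dot\Phi=\xi\Sigma^TB'\Sigma+\Sigma\xi^TB'\Sigma+\Sigma\Sigma^TB'\xi+\bigl(U^TL^{-1}\dot LU\Sigma\Sigma^TB'\Sigma+\Sigma\Sigma^TU^T\dot BU\Sigma\bigr).$$
These expressions, for all $a$, define a linear map of $(\xi_a)$ whose determinant equals $\operatorname{Jac}(K)$ up to a factor bounded above and below in modulus.

Set $\sigma_i=0$ for $i>p_a$. In the matrix of this linear map, divide the row belonging to entry $(i,j)$ of block $a$ by $\max(\sigma_i,\sigma_j)^2/\sigma_j$. This number is at least $\sigma_j$ and at least $\sigma_i^2/\sigma_j$. Divide the column belonging to $(\xi_{a'})_{kl}$ by $\sigma_l(K_{a'})$. The product of all divisors is $v(K)^2$.

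In entry $(i,j)$, the first three terms involve $\xi_{il}$, $\xi_{ki}$, and $\xi_{kj}$, with coefficients $O(\sigma_l\sigma_j)$, $O(\sigma_i\sigma_j)$, and $O(\sigma_i^2)$, respectively. These are bounded after scaling. In the parenthesis, the coefficient of $(\xi_{a'})_{kl}$ is $O(\|K\|^2\sigma_j\,\sigma_l(K_{a'})/\gamma)$, which becomes $O(\epsilon)$. The determinant is thus
$$\prod_aJ_a+O\bigl(\epsilon\,v(K)^2\bigr).$$
By (3.3) and (3.7), its modulus is at least $c\,v(E)$ if $c_0$ is small. This settles the case $\delta=0$.

For $\delta>0$, replace the eigenvalues in each cluster by one of them, which cannot decrease $\pi(K)$. Put $\omega=\gamma\pi w(K)$. For the modified matrix, (3.5) and (3.6) show that $Z_1^{-1}$ and all $H(\lambda_i)^{-1}$ have norm at most $C\omega^{-C}$. The numbers $\|K\|^3$ and $|\operatorname{Jac}(K)|$, and the singular values of the blocks of $K_+$, are at least $c\,\omega^C$.

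Restoring the original eigenvalues changes each $H(\lambda_i)$ and its derivative by $O(\delta)$. For $\beta$ large and $c_0$ small, $\Phi$ therefore remains defined, and $\Phi$ and its derivative change by $O(\delta\omega^{-C})$. After a further increase of $\beta$ and decrease of $c_0$, this affects only the constants in (3.4). ∎

**COROLLARY 3.3.** (i) *For almost every $K$, all iterates are defined and all their minors are nonzero.*

(ii) *If $n\ge2p$, then $|\{K\in\mathcal B_1:|\operatorname{Jac}(K)|<\eta\}|\le C\eta^c$ for $0<\eta\le1$.*

*Proof.* Each determinant in (3.1) is a polynomial of modulus at least $1$ at some point of $\mathcal B_1$. By (2.3), there is a set $U\subset\mathcal B_1$ with $|U|\ge c$ on which $\pi$ and all the denominators in (3.1) are at least $c$.

For (i), cluster equal eigenvalues and apply Proposition 3.1 to a small multiple of a point of $U$. The rational map $\Phi$ is defined there and has nonzero Jacobian. Hence it is defined almost everywhere, and preimages of null sets are null.

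For (ii), let $\beta'=(p+1)\beta+1$. There is a constant $s_0\in(0,1)$ such that (3.3) holds on $sU$ for every $s\le s_0$ and every $(s,ps^{\beta'})$-clustering. Put $s_{i+1}=s_i^{\beta'}$. One of the $p$ intervals $[s_{i+1},s_i)$, $0\le i<p$, contains no internal gap. Joining consecutive eigenvalues at distance less than $s_i$ gives a clustering of the required kind. By (3.4), $|\operatorname{Jac}|\ge c$ on $s_iU$, which has measure at least $c$. Apply Lemma 2.1 to $1/\operatorname{Jac}$. ∎

## 4. A Fixed Number of Steps

In this section we make no assumption on the sizes of the internal gaps, and we do not require $n\ge2p$.

**THEOREM 4.1.** *Suppose that no eigenvalue of $A$ has multiplicity greater than $n-p$. For each $N\ge1$ there are $C_N,c_N>0$, depending only on $n,\kappa,N$, with the following property. If $0<r\le1$, $1\le M\le1/r$, and $K_{(0)}$ is uniform in $\mathcal B_r$, then*
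$$\|K_{(k+1)}\|\le M\|K_{(k)}\|^3\qquad(0\le k<N)$$
*with probability at least $1-C_NM^{-c_N}$.*

We first identify subspaces at which a step is safe. We then show that every family of subspaces with the symmetry (2.2) contains many of them.

### 4.1. Nonresonant Subspaces

Let $\mathcal W$ consist of the $n\times n$ identity and the diagonal matrices
$$W_{jl}=\operatorname{diag}_i\bigl(\max\{|\lambda_i-\lambda_j|,|\lambda_l-\lambda_j|\}^{1/2}\bigr),\qquad\lambda_j\ne\lambda_l.$$
Call $K$ *nonresonant* if, for each $W\in\mathcal W$, the $p\times p$ minors of $WY$ are nonzero and any two of them differ in modulus by a factor of at least $\Gamma$. The constant $\Gamma\geq2$, depending on $n$ and $\kappa$, is fixed by the next lemma.

**LEMMA 4.2.** *If $\Gamma$ is large enough, every nonresonant $K$ satisfies $\pi(K)\ge1/2$. If, in addition, $\Phi$ is defined at $K$ and $\|K\|$ is at most a suitable constant $c_*>0$, then $\|K_+\|\le C\|K\|^3$.*

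*Proof.* Expand the determinants in (3.1) by the Cauchy–Binet formula. The denominator is a sum of squares of distinct $p\times p$ minors of $Y$. The numerator contains the same squares, with coefficients of modulus between $1$ and $(2\kappa)^p$. One square exceeds the others by a factor $\Gamma^2$, which proves the first claim.

Let $\mathcal Y$ be the column space of $Y$, and let $(\rho,x)$ be a Ritz pair: $x\in\mathcal Y$, $\|x\|=1$, and $(A-\rho I)x\perp\mathcal Y$. We show that a shifted solve hardly changes the direction of $x$, even if $x$ is far from every eigenvector.

Put $\epsilon=n/\Gamma$, fix $W\in\mathcal W$, and let $\Pi$ be the orthogonal projector onto $W\mathcal Y$. Apply Cramer's rule with the largest minor of $WY$. It shows that $\|\Pi-\Pi_0\|\le\epsilon$ for a diagonal projector $\Pi_0$. Set
$$y=Wx,\qquad\Delta=W^{-2}(A-\rho I).$$
Then $\Pi y=y$ and $\Pi\Delta y=0$. Since $\Delta$ commutes with $\Pi_0$,
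$$\|\Delta y\|=\|\Delta(\Pi-\Pi_0)y-(\Pi-\Pi_0)\Delta y\|\le2\epsilon\|\Delta\|\,\|y\|.\tag{4.1}$$

Let $\lambda_j$ be an eigenvalue nearest to $\rho$. Put $s=|\lambda_j-\rho|$ and $g_i=|\lambda_i-\lambda_j|$. We have $s>0$ because $\Phi$ is defined, and
$$\tfrac12\max(g_i,s)\le|\lambda_i-\rho|\le2\max(g_i,s).$$
For $W=W_{jl}$, the diagonal entries of $\Delta$ therefore have modulus between $\frac12\min(1,s/g_l)$ and $2\max(1,s/g_l)$. By (4.1), $\min(s/g_l,g_l/s)\le8\epsilon$. Taking $8\epsilon<1$, we conclude that each index $i$ either belongs to $\mathcal J=\{i:g_i\le8\epsilon s\}$ or satisfies $g_i>s$.

If some index lies outside $\mathcal J$, choose such an $l$ with $g_l$ minimal, and take $W=W_{jl}$. Then $\|\Delta\|\le2$, and $|\Delta_{ii}|\ge1/2$ outside $\mathcal J$. By (4.1), the part of $y$ outside $\mathcal J$ has norm at most $8\epsilon\|y\|$. The weights $W_{ii}$ are constant on $\mathcal J$ and no smaller outside it. So the part of $x$ outside $\mathcal J$ has norm at most $8\epsilon$. This is trivially true if $\mathcal J$ contains every index.

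Now let $\hat z=(\lambda_j-\rho)(A-\rho I)^{-1}x$. Its entries satisfy
$$\hat z_i-x_i=\frac{\lambda_j-\lambda_i}{\lambda_i-\rho}\,x_i .$$
The fraction has modulus at most $8\epsilon$ on $\mathcal J$ and at most $2$ elsewhere. Hence $\|\hat z-x\|\le24\epsilon$.

Do this for an orthonormal basis $X$ of Ritz vectors. In that basis (1.1) decouples, so the resulting matrix $\hat Z$ spans the next iterate. For $\Gamma$ large and $\|K\|$ small,
$$\sigma_p(\hat Z_1)\ge(1+\|K\|^2)^{-1/2}-24\epsilon\sqrt p\ge\tfrac12.$$
By Weyl's inequality, each Ritz value is within $C\|K\|^2$ of an eigenvalue of $D$. Thus $s\le C\|K\|^2$ and $|\lambda_i-\rho|\ge1/2$ for $i>p$. The last $m$ rows of $X$ have norm at most $\|K\|$, so $\|\hat Z_2\|\le C\|K\|^3$. Finally, $K_+=\hat Z_2\hat Z_1^{-1}$. ∎

### 4.2. The Role of the Sign Symmetry

The next lemma combines two familiar devices. One is domination by a single monomial, as in the theory of amoebas [10]. The other is separation of terms by parity, as in Springer's theorem on quadratic forms over valued fields [8, Chapter VI].

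**LEMMA 4.3.** *Let $F:\mathbb R^n\to\mathbb R^{m\times p}$ be a rational map of degree at most $d$, none of whose minors vanishes identically. Suppose that*
$$F(\tau_1t_1,\dots,\tau_nt_n)=\tau\cdot F(t)\qquad\text{for all }\tau\in\{\pm1\}^n.$$
*Then $F(t)$ is nonresonant on a subset of $[1,T]^n$ of measure at least $1$, where $T\ge2$ depends only on $n,\kappa,d$.*

*Proof.* Write the $p\times p$ minors of $\binom{I}{F(t)}$ as $P_{\mathcal J}/Q$, where $\mathcal J$ is the set of rows. Multiplying the common denominator by its images under sign changes, we may assume that $Q$ is even in every variable. The degrees remain bounded in terms of $n$ and $d$.

The polynomial $P_{\mathcal J}$ is then odd in $t_i$ when $i$ belongs to exactly one of $\mathcal J$ and $\{1,\dots,p\}$, and even in $t_i$ otherwise. Consequently, no monomial occurs in two different $P_{\mathcal J}$.

For $W\in\mathcal W$, list the nonzero terms of all the polynomials $P_{\mathcal J}\prod_{i\in\mathcal J}W_{ii}$. There are at most $q=q(n,d)$ of them, and their exponent vectors are distinct. Substitute $t_i=e^{u_i}$. The set where two given terms are within a factor $4q\Gamma$ in modulus is a slab
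$$|\nu^Tu-\text{const}|\le\log(4q\Gamma),\qquad\nu\in\mathbb Z^n\setminus\{0\}.$$
Whatever the constant, this slab meets $[0,\ell]^n$ in measure at most $2\log(4q\Gamma)\,\ell^{n-1}$.

The number of slabs, over all $W$, is bounded in terms of $n$ and $d$. For $\ell$ large, their complement in $[0,\ell]^n$ thus has measure at least $1$, and so does its image in the variable $t$. On this complement, each polynomial equals its largest term up to a relative error of $1/4$. Any two of the weighted minors then differ by a factor of at least $\Gamma$. Take $T=e^\ell$. ∎

Call a density $f$ *$S$-spread* if there is a function $\bar f$ such that
$$\int\bar f\le S,\qquad f(t\cdot K)\le\bar f(K)\quad\text{for all }K\text{ and all }t\in[1,2]^n.$$
The uniform probability density on $\mathcal B_r$ is $1$-spread, because $\|t\cdot K\|\ge\|K\|$ for such $t$.

**PROPOSITION 4.4.** *Let $K_{(0)}$ have an $S$-spread density, and let $M\ge1$. Outside a set of mass at most $C_NSM^{-c_N}$, the following hold for all $k<N$:*

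(i) $\pi(K_{(k)})\ge1/M$;

(ii) *if $\|K_{(k)}\|\le1/M$, then $\|K_{(k+1)}\|\le M\|K_{(k)}\|^3$.*

*Proof.* Constants in this proof may depend on $N$. Fix $K$ as in Corollary 3.3(i), and let $F(t)=\Phi^k(t\cdot K)$. By (2.2), Lemma 4.3 applies and gives a set $U\subset[1,T]^n$ on which $F$ is nonresonant. On $U$, the reciprocals of the ratios in (3.1) are at most $2$. By Lemma 2.1, (i) fails for a set of $t\in[1,T]^n$ of measure at most $CM^{-c}$.

For (ii), there are two cases; $\|\cdot\|_{\mathrm F}$ denotes the Frobenius norm. If $\|F\|>c_*$ on half of $U$, apply Lemma 2.1 to $\|F\|_{\mathrm F}^{-2}$. The hypothesis of (ii) then holds only on a set of measure at most $CM^{-c}$. Otherwise, Lemma 4.2 bounds the rational function $\|\Phi(F)\|_{\mathrm F}^2/\|F\|_{\mathrm F}^6$ on half of $U$. Lemma 2.1 then shows that the conclusion of (ii) fails only on a set of measure at most $CM^{-c}$.

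Let $\mathcal E$ be the set of starting points for which (i) or (ii) fails for some $k<N$. Change variables from $K$ to $t\cdot K$ and average over $t\in[1,2]^n$:
$$\int_{\mathcal E}f\le4^{mp}\int\bar f(K)\,\bigl|\{t\in[1,2]^n:t\cdot K\in\mathcal E\}\bigr|\,dK\le CSM^{-c}.\qquad∎$$

Theorem 4.1 follows by taking $S=1$. Indeed, $\|K_{(0)}\|\le1/M$, and (ii) propagates this inequality from one step to the next.

## 5. Convergence of the GRQI from a Random Start

We now prove the main result.

**THEOREM 5.1 (convergence uniformly in the internal gaps).** *Let $n\ge2p$ and $0<\theta\le1/2$. There are $C,\alpha>0$, depending only on $n,\kappa,\theta$, with the following property. If $0<r<1$ and $K_{(0)}$ is uniform in $\mathcal B_r$, then with probability at least $1-Cr^\alpha$ all iterates are defined and*
$$\|K_{(k)}\|\le r^{(1-\theta)3^k}\qquad\text{for every }k\ge0.\tag{5.1}$$

Theorem 4.1 alone does not suffice, since its constants deteriorate with $N$. We use it only near the scales of the gaps, of which there are at most $p-1$. In between, Proposition 3.1 keeps the distribution spread out. This leads to an induction on the number of gaps still to be passed.

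**PROPOSITION 5.2.** *Let $n\ge2p$, $0\le j<p$, $b\ge1$, and $0<\theta\le1/2$. There are $\alpha,\bar r\in(0,1)$, depending only on $n,\kappa,j,b,\theta$, with the following property. Suppose that $r\le\bar r$ and that at most $j$ internal gaps are smaller than $r^b$. Let $f$ be a density of mass at most $1$ that is carried by $\mathcal B_r$, bounded by $r^{-b}$, and $r^{-\alpha}$-spread. Then (5.1) holds outside a set of mass at most $r^\alpha$.*

*Proof.* We use induction on $j$. Constants may now depend on $j,b,\theta$, and $r$ is taken small in terms of them. If the statement holds for some $\alpha$, it holds for every smaller one.

Join consecutive eigenvalues of $D$ whose gap is less than $r^b$. Let $h$ be the largest such gap, with $h=0$ if there is none. This gives an $(r^b,ph)$-clustering, to which $v$ and $w$ refer. Put
$$M=r^{-\theta/2},\qquad r_k=(Mr)^{3^k}=r^{(1-\theta/2)3^k}.$$
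As long as the steps satisfy
$$\|K_{(i+1)}\|\le M\|K_{(i)}\|^3\qquad(i<k),\tag{5.2}$$
we have $\|K_{(k)}\|\le r_k\le1/M$. We shall discard sets of starting points of small total mass.

*Step 1: Choice of constants.* Choose $N_1$ such that $3^k\ge b+mp2^k$ for $k\ge N_1$.

Suppose a density on $\mathcal B_1$ is bounded by a fixed power of $1/r$. By Corollary 3.3(ii), after discarding mass at most $r$, we may assume that $|\operatorname{Jac}|$ is at least a fixed power of $r$. By (2.4), the image density is again bounded by a fixed power of $1/r$. Repeat this $N_1$ times, and then apply (2.3) to the polynomial $w^2$. We obtain $b_1\geq1$, depending only on $n,\kappa,b$, with the following property. After mass at most $(N_1+1)r$ is discarded, the orbits that stay in $\mathcal B_1$ up to time $N_1$ have at that time a density $f_{N_1}$ such that
$$f_{N_1}\le r^{-b_1},\qquad w\ge r^{b_1}\ \text{ where }f_{N_1}>0.\tag{5.3}$$

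Set
$$b_2=b_1+p+1,\qquad b_3=\beta(b+1+b_2)+1,\qquad b'=2(b_3+b_1+1+nb_2).$$
Let $\alpha'$ be the exponent supplied by the induction hypothesis for $(j-1,b',\theta/2)$, or $\alpha'=1$ if $j=0$. Let $c_1$ be the exponent of Proposition 4.4 for $N=1$. Choose $N_2\ge N_1$ so that
$$c_12^k\ge b_1+2k+2,\qquad\alpha'3^k\ge2(b_1+k+1)\qquad(k\ge N_2).\tag{5.4}$$

Let $k_*$ be the first $k$ with $h>r^{b_33^k}$. Thus $k_*=\infty$ if $h=0$, which is the case when $j=0$. If $k_*\le N_2$, at most $j-1$ gaps are smaller than $r^{b_33^{N_2}}$. The induction hypothesis for $(j-1,b_33^{N_2},\theta)$ then applies to $f$ itself. So assume that $k_*>N_2$.

*Step 2: The first $N_2$ steps.* By Proposition 4.4, after discarding mass at most $Cr^{c-\alpha}$, we have (5.2) with $k=N_2$, and
$$\pi(K_{(k)})\ge r^{2^k}\tag{5.5}$$
for $k<N_2$. Here $c$ does not depend on $\alpha$.

*Step 3: The steps up to time $k_*$.* At each time $k$ with $N_2\le k<k_*$, discard the orbits that violate (5.5). Let $f_k$ be the density at time $k$ of the orbits not discarded in Steps 1 and 2 or at an earlier time. We claim that, for finite $k$ with $N_1\le k\le k_*$, these orbits satisfy (5.2) and
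$$w(K_{(k)})\ge r^{x_k3^k},\qquad f_k\le\frac{C^kr^{-b_1}}{v},\qquad\text{where }x_k=b_1+\frac{p+1}3\sum_{i<k}\Bigl(\frac23\Bigr)^i\le b_2.\tag{5.6}$$

For $k=N_1$, this follows from (5.3) and Step 2, since $v\le1$. Suppose it holds for some $k<k_*$, and consider an orbit satisfying (5.5). With $\gamma=r^b$, the choices of $N_1$ and $b_3$ give
$$\|K_{(k)}\|^2\le r^{\frac32 3^k}\le r^{1/2}\gamma\pi^{mp},\qquad ph\le pr^{b_33^k}\le pr\,(\gamma\pi w)^\beta.$$
So Proposition 3.1 applies. The first inequality of (3.4) extends (5.2), because $C\le M$. The second gives $w(K_{(k+1)})\ge r^{(p+1)2^k}w(K_{(k)})^3$, which is the required bound on $w$. The third, inserted in (2.4), gives the bound on $f_{k+1}$. This proves the claim.

We next show that $f_k$ is well spread. In terms of the singular values of an $m\times p_a$ matrix, Lebesgue measure has density proportional to
$$\prod_i\sigma_i^{m-p_a}\prod_{i<l}(\sigma_i^2-\sigma_l^2)\le\prod_i\sigma_i^{m+p_a-2i}.$$
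It follows that, for $0<\eta<1$,
$$\int_{\|K\|\le1,\ w(K)\ge\eta}\frac{dK}{v(K)}\le C\log^p(1/\eta).$$
For $t\in[1,2]^n$, the singular values of $(t\cdot K)_a$ are between $1$ and $4$ times those of $K_a$. We may therefore take $\bar f=C^kr^{-b_1}/v$ on the above domain, with $\eta=4^{-p}r^{b_23^k}$, and $\bar f=0$ elsewhere. For small $r$, uniformly in $k$, this shows that
$$f_k\ \text{is}\ r^{-(b_1+k+1)}\text{-spread}.\tag{5.7}$$
Apply Proposition 4.4(i) to $f_k$, with $N=1$ and with $r^{-2^k}$ in place of $M$. By (5.4), the mass discarded at time $k\ge N_2$ is at most $Cr^{k+1}$. The total over all $k$ is at most $Cr$.

*Step 4: Restarting.* If $k_*=\infty$, the remaining orbits satisfy (5.1). Otherwise, put $k=k_*$ and $r'=r_k\le r^{3^k/2}$. The density $f_k$ is carried by $\mathcal B_{r'}$. It is bounded by $r'^{-b'}$, by (5.6) and $v\ge w^n$. It is $r'^{-\alpha'}$-spread, by (5.4) and (5.7). Finally, $h>r^{b_33^k}\ge r'^{\,b'}$, so at most $j-1$ gaps are smaller than $r'^{\,b'}$.

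The induction hypothesis therefore applies to $f_k$. Outside mass $r'^{\alpha'}\le r^{\alpha'/2}$,
$$\|K_{(k+i)}\|\le r'^{(1-\theta/2)3^i}\le r^{(1-\theta)3^{k+i}}\qquad(i\ge0).$$
The total discarded mass is $O(r^{c-\alpha}+r+r^{\alpha'/2})$. This is at most $r^\alpha$ when $\alpha$ and $\bar r$ are small enough. ∎

*Proof of Theorem 5.1.* For small $r$, apply Proposition 5.2 to the uniform density, with $j=p-1$ and $b=mp+1$. The condition on the gaps is then vacuous. The other values of $r$ are covered by increasing $C$. ∎

The theorem yields a smoothed guarantee, in the sense of Spielman and Teng [13], for an arbitrary initial estimate.

**COROLLARY 5.3.** *Let $n\ge2p$ and $0<r\le1/4$. Let $\hat{\mathcal Y}$ be any $p$-dimensional subspace whose largest canonical angle with $\mathcal V$ is at most $r$. Draw $\mathcal Y_0$ from the invariant measure, conditioned on having largest canonical angle at most $r$ with $\hat{\mathcal Y}$. Then, with probability at least $1-Cr^c$,*
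$$\|K_{(k)}\|\le(3r)^{3^k/2}\qquad\text{for all }k\ge0.$$

*Proof.* We have $\|K_{(0)}\|\le\tan2r\le3r$. The density of $K_{(0)}$ is at most $C$ times the uniform density on $\mathcal B_{3r}$. Apply Theorem 5.1 with $\theta=1/2$. ∎

**REMARK 5.4.** The assumption $n\ge2p$ ensures that no cluster contains more than $m$ eigenvalues. For a larger cluster, $E_a$ is singular for every $K$, and the argument of section 3 does not apply. We do not know whether Theorem 5.1 remains true for $n<2p$.

## 6. A Lower Bound on the Probability of Failure

The following result extends the mechanism of [1, Example 5.5] to arbitrarily small radii. It shows that the exceptional set in Theorem 5.1 cannot be removed, and that $\alpha\le3$ when $p\ge2$ and $\kappa\ge2$.

**THEOREM 6.1.** *Let $2\le p\le n/2$. For every sufficiently small $r$ there are $A$ and $\mathcal V$, with $\kappa=2$, such that the GRQI fails to converge to $\mathcal V$ from a fraction at least $cr^3$ of $\mathcal B_r$.*

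*Proof.* Put $s=r/3$ and $D_0=\operatorname{diag}(1,0,\dots,0)$, and take $A=\operatorname{diag}(s^2D_0,I_m)$. We do not rescale or reorder this matrix. Write $K=s\tilde K$. By (2.1),
$$Z_2=s\tilde K(s^2D_0-I)^{-1}.$$
The first row of $s^2Z_1$ is that of $(D_0-I+(1-s^2)\tilde K^T\tilde K)^{-1}$. Its other rows are those of $(D_0+\tilde K^T\tilde K)^{-1}$.

For $u$ near $2$, choose $\tilde K_u$ depending smoothly on $u$, with
$$\tilde K_u^T\tilde K_u=\begin{pmatrix}3&u\\u&2\end{pmatrix}\oplus2I_{p-2}.$$
This matrix has full column rank, and $\|\tilde K_u\|<3$. The function $s^2Z_1$ extends smoothly to a neighborhood of $(s,\tilde K)=(0,\tilde K_2)$. At $(0,\tilde K_u)$, its determinant is
$$2^{2-p}\,\frac{4-u^2}{(3-u^2)(8-u^2)},$$
which has a simple zero at $u=2$.

By the implicit function theorem, for small $s$ the matrix $Z_1$ is singular on a piece of hypersurface near $\tilde K_2$ that varies smoothly with $s$. The points within distance $\eta s^3$ of this piece have measure at least $c\eta s^3$. At each of them there is a unit vector $y$ with
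$$\|Z_1y\|\le C\eta s,\qquad\|Z_2y\|\ge cs.$$
Fix $\eta$ small. Then $\mathcal Y_1$ contains a nonzero vector $z=\binom{z_1}{z_2}$ with $\|z_1\|\le\|z_2\|/2$.

This property persists. A subspace that has it has a largest Ritz value $\rho\ge4/5$. The corresponding unit Ritz vector $x$ satisfies $\|x_2\|^2\ge4/5-s^2$, so $\|x_1\|\le\|x_2\|$. The vector $z=(A-\rho I)^{-1}x$ belongs to the next subspace, and
$$\frac{\|z_1\|}{\|z_2\|}\le\frac{1-\rho}{\rho-s^2}\le\frac12.$$
By Corollary 3.3(i), almost all these orbits are defined forever. From the first step on, their largest canonical angle with $\mathcal V$ is at least $\arctan2$. ∎

## 7. Comparison with Other Results

The local convergence theorems for the GRQI [1, 12] and its two-sided version [3] apply to every starting point in a neighborhood that depends on $A$. The leading coefficient of the cubic estimate in [1, (5.19)] does not involve the internal gaps, but the region where that estimate is valid does. Theorem 6.1 shows that no estimate for all starting points can avoid this dependence. Theorems 4.1 and 5.1 avoid it by giving up a small fraction of them; see Table 7.1.

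**Table 7.1** *Local guarantees for the unmodified GRQI.*

| Result | Starting points | Steps controlled | Depends on internal gaps |
|---|---|---|---|
| [1, Theorem 5.1] | All in some neighborhood | All | Yes |
| Theorem 4.1 (multiplicities $\le n-p$) | All but a fraction $C_NM^{-c_N}$ of $\mathcal B_r$ | First $N$ | No |
| Theorem 5.1 ($n\ge2p$) | All but a fraction $Cr^\alpha$ of $\mathcal B_r$ | All | No |

A different response to small internal gaps is to change the iteration. Absil, Sepulchre, Van Dooren, and Mahony [2] compare the basins of several cubically convergent methods and propose heuristics that enlarge them. Newton's method on the Grassmann manifold [6] solves a Sylvester equation whose conditioning near $\mathcal V$ is governed by the external gap alone. Our results concern Algorithm 1.1 as it stands, with randomness only in the initial subspace.

Estimating the probability of being near an algebraic set of bad inputs is a classical approach in numerical analysis; see Demmel [5]. For eigenvalue clusters, the closest work in this spirit is that of Shao [11] and Kressner and Shao [7] on randomized small-block Lanczos methods. In [7], moment estimates for determinants of random block Krylov matrices give a bound in terms of a higher-order gap. Lemma 2.1 plays a similar role here. In the GRQI, however, each step introduces a new denominator that depends on all earlier steps. Lemma 4.3 and Proposition 3.1 are what allow us to control the whole sequence.

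## 8. Conclusion

Small internal gaps can make the radius of convergence of the GRQI arbitrarily small. When $n\ge2p$, they nevertheless remove only a polynomially small fraction of a ball around the target, and the remaining starting points converge at a cubic rate that does not involve those gaps. One random perturbation of a sufficiently accurate initial estimate is enough to obtain this behavior with high probability.

The constants produced by the proof depend on $n$ and are far too pessimistic for numerical use. It remains open to find the best exponent $\alpha$, to decide whether the dependence on $n$ can be replaced by a dependence on $p$, and to control all steps when $n<2p$.
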